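# A THREE-HALVES LAW FOR THE CONVERGENCE DOMAIN OF NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for Newton-like methods applied to an equation with a nondifferentiable term in a Banach space. It uses the majorant hypotheses of Argyros (2007) and contains his main theorem. Consider Lipschitz majorants that satisfy the solvability condition, and let $0<b+k<1$, where $b$ measures the inexactness of the derivative and $k$ is the Lipschitz constant of the nondifferentiable term. The residual allowed at a starting point lying a small distance $u$ inside the critical sphere then grows from order $u^2$ to order $u^{3/2}$. For $b>0$, at or near the solvability threshold, the exponent $3/2$ cannot be lowered. We deduce that the solvability condition alone gives convergence from a whole ball of starting points, provided the ratio of the Lipschitz and center-Lipschitz constants does not exceed a certain bound greater than one.

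**MSC 2020.** 65J15, 65H10, 47J25, 49M15.

**Keywords.** Banach space, Newton-like method, majorizing sequence, convergence domain, nondifferentiable term, semilocal convergence.

## 1. INTRODUCTION

Our subject is the iterative computation of a locally unique solution $x^*$ of
$$F(x)+G(x)=0. \tag{1}$$
Here $F$ and $G$ map a closed ball $\overline U(z,R)$ of a Banach space $X$ into a Banach space $Y$, and only $F$ is required to be Fréchet differentiable. Given operators $A(x)\in L(X,Y)$, we use the Newton-like method
$$x_{n+1}=x_n-A(x_n)^{-1}[F(x_n)+G(x_n)]\qquad(n\ge0). \tag{2}$$

Let $\Gamma=A(z)^{-1}\in L(Y,X)$ exist, and put $P=\Gamma(F+G)$. Our standing hypotheses are that, for all $x,y\in\overline U(z,R)$,
$$\|\Gamma A(x)-I\|\le\alpha(\|x-z\|), \tag{3}$$
$$\|\Gamma[F'(y)-A(x)]\|\le\omega(\|x-z\|,\|y-x\|), \tag{4}$$
$$\|\Gamma[G(x)-G(y)]\|\le w_2(\max\{\|x-z\|,\|y-z\|\})\,\|x-y\|, \tag{5}$$
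$$\|P(z)\|\le\eta. \tag{6}$$
The functions $\alpha,\omega,w_2$ are nonnegative and nondecreasing in each variable. No continuity of $A$ is needed. The setting of Argyros [1], [2] is $\alpha=w_0+a$ and $\omega(r,t)=w(r+t)-w_1(r)+b$, where we read $z$ for $x_0$ in condition (4) of [2].

The main theorem of [2] (Theorem 6 there) rests on the sequence
$$t_{n+2}=t_{n+1}+\frac1{1-\alpha(t_{n+1})}\Big[\int_0^{t_{n+1}-t_n}\omega(t_n,t)\,dt+\int_{t_n}^{t_{n+1}}w_2(t)\,dt\Big], \tag{7}$$
with $\|x_0-z\|\le t_0$ and $\|x_1-x_0\|\le t_1-t_0$. It gives convergence when
$$t_n\le R\quad\text{and}\quad\alpha(t_n)<1\qquad(n\ge0). \tag{8}$$
This extends results of Zabrejko and Nguen [13] and of Chen and Yamamoto [6]. Later work sharpens the first step [5], computes the constants on restricted domains [3], [4], or admits other moduli of smoothness [9], [12]. These analyses bound $\|x_n-z\|$ by adding up step lengths. For Newton's method, Ezquerro and Hernández-Verón [10] obtain convergence domains from auxiliary points.

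The cost of adding step lengths is easiest to see for the Lipschitz majorants
$$\begin{gathered}\alpha(r)=\ell_0r,\quad \omega(r,t)=b+\ell t,\quad w_2=k,\quad 0<\ell_0\le\ell,\\ \kappa:=b+k\in(0,1),\quad \varrho:=(1-\kappa)/\ell_0\le R.\end{gathered} \tag{9}$$
We call $\|x-z\|=\varrho$ the critical sphere. Every equation with these data is solvable if and only if
$$2\ell_0\eta\le(1-\kappa)^2. \tag{10}$$
Condition (8) allows only a residual of order $u^2$ at distance $u$ from the critical sphere. If $\ell>\ell_0$, it also excludes equality in (10) for the start $t_0=0$, $t_1=\eta$ (Remark 2).

From the same hypotheses (3)–(6) we obtain:

(a) a convergence theorem for arbitrary majorants, of which (8) is a special case (Theorem 4);

(b) under (9) and (10), convergence for residuals of order $u^{3/2}$ (Theorem 5), an order which is optimal when $b>0$ and (10) is an equality or nearly so (Theorem 6);

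(c) under (9), with $\ell/\ell_0\le1+c\kappa^2/(1-\kappa)$ for a small absolute constant $c>0$, convergence from a ball around $z$ under the necessary condition (10) alone (Theorem 5).

The idea is to compare many steps of (2) with the chord iteration $y_{j+1}=y_j-P(y_j)$, run at a different speed. After $J$ steps the two orbits differ by about $\sqrt J$ step lengths, rather than $J$. Two-index recursions with such square-root estimates come from semigroup theory, and are due to Crandall and Liggett [8]; see also Chernoff [7]. We localize their estimate by a maximum principle, because (4) is useful only for nearby points. We know of no earlier use of this comparison for method (2).

## 2. SEMILOCAL CONVERGENCE OF METHOD (2)

We begin with the scalar objects that replace (7). Put
$$\beta(r,d)=w_2(r)+\int_0^1\omega(r,\theta d)\,d\theta,\qquad q(r)=\alpha(r)+\beta(r,0),$$
$$\varphi(r)=\eta-r+\int_0^rq(t)\,dt,\qquad \varphi_+=\max\{\varphi,0\}.$$
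A pair $(r,m)\in[0,R]\times[0,\infty)$ will bound $\|x-z\|$ and $\|P(x)\|$. We allow two kinds of transition $(r,m)\to(r',m')$ between such pairs.

A *short transition* has length $J=1$ and cost $D=s$. It requires $\alpha(r)<1$ and
$$s=\frac m{1-\alpha(r)},\qquad r'\ge r+s,\qquad m'\ge\int_0^s\omega(r,t)\,dt+\int_r^{r+s}w_2(t)\,dt. \tag{11}$$

A *long transition* has any integer length $J\ge1$ and cost $D=Jhm$. It requires $\alpha(r')<1$ and, with $h=1/(1-\alpha(r'))$ and $\delta=hm\sqrt{1+J\alpha(r')}$,
$$r'\ge r+Jh\varphi_+(r)+\delta,\qquad \alpha(r')+\beta(r',3\delta)\le1,\qquad m'\ge m\,[h\beta(r',\delta)]^J. \tag{12}$$

A *majorizing chain* is a sequence $(r_i,m_i)_{i\ge0}$ whose consecutive terms are joined by transitions, of lengths $J_i$ and costs $D_i$, with $\sum D_i<\infty$. If (8) holds, then $r_i=t_i$, $m_i=(1-\alpha(t_i))(t_{i+1}-t_i)$ is a majorizing chain of short transitions. The next lemma gives explicit conditions for a chain of long ones.

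**LEMMA 1.** *Let $0\le r_0<\varrho\le R$, $L>0$, $\ell\ge0$ and $\kappa:=1-\alpha(\varrho)>0$. Suppose that, for $r_0\le r\le\varrho$ and $0\le t\le\varrho-r$,*
$$\varphi(r)\le\tfrac L2(\varrho-r)^2,\qquad 1-q(r)\ge0.99L(\varrho-r),\qquad\omega(r,t)\le\omega(r,0)+\ell t. \tag{13}$$
*Let $u=\varrho-r_0$ and $m_0\ge0$ satisfy*
$$200Lu\le\kappa,\qquad m_0\le\frac{\kappa Lu}{\max\{200L,20\ell\}}\Big(1+\frac{\kappa(1-\kappa)}{5Lu}\Big)^{-1/2}. \tag{14}$$
*Then $r_i=\varrho-0.9^iu$, $m_i=0.9^{3i/2}m_0$ is a majorizing chain, and $\sum D_i\le4m_0/(Lu)$.*

*Proof.* Replacing $u$ by $0.9u$ multiplies the bound on $m_0$ in (14) by at least $0.9^{3/2}$. So every pair $(\varrho-r_i,m_i)$ satisfies (14), and it suffices to construct the first transition.

Take $r'=r_0+0.1u$. Then $h\le1/\kappa$ and $hLu\le0.005$. For $J=\lfloor0.19/(hLu)\rfloor$ we have $0.185\le JhLu\le0.19$, and
$$\delta^2=m_0^2\big(h^2+Jh\cdot h\alpha(r')\big)\le\frac{m_0^2}{\kappa^2}\Big(1+\frac{\kappa(1-\kappa)}{5Lu}\Big).$$
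Hence $\delta\le u/200$ and $\ell\delta\le Lu/20$. The first inequality in (12) follows, since $Jh\varphi_+(r_0)\le0.095u$.

For $d\le3\delta$, condition (13) gives
$$1-\alpha(r')-\beta(r',d)\ge0.891Lu-\ell d/2.$$
The right side is positive for $d=3\delta$, and at least $0.866Lu$ for $d=\delta$. Therefore
$$[h\beta(r',\delta)]^J\le(1-0.866hLu)^J\le e^{-0.16}<0.9^{3/2}.$$
This proves (12). Finally, $D_i\le0.19\cdot0.9^{i/2}m_0/(Lu)$, and $0.19/(1-\sqrt{0.9})<4$. □

**REMARK 2.** (a) Suppose that $\varphi(\varrho)\le0$, $q(\varrho)=1$, and $q$ has a positive finite left derivative $q'$ at $\varrho$. Suppose also that $\omega$ is uniformly Lipschitz in its second variable. Then (13) holds with $L=1.005q'$ for $r_0$ near $\varrho$, because $\varphi(r)\le\int_r^\varrho(1-q)$. If $0<\kappa<1$, the bound in (14) has order $u^{3/2}$ as $u\to0$.

Under (9) and (10), condition (13) holds on all of $[0,\varrho]$ with $L=\ell_0$, and the two definitions of $\kappa$ agree.

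(b) Assume (9) and (8), and consider the chain given by (7), with $m_0>0$. Put $u_n=\varrho-t_n$, $s_n=t_{n+1}-t_n$ and $E_n=m_n-\ell_0u_n^2/2$. Since $m_n=(\kappa+\ell_0u_n)s_n$ and $m_{n+1}=\kappa s_n+\ell s_n^2/2$,
$$E_{n+1}=E_n+\tfrac12(\ell-\ell_0)s_n^2. \tag{15}$$
Condition (8) implies $m_n\to0$. This forces $u_0>0$, as otherwise $m_n$ would never decrease. It also gives $\lim E_n\le0$, so
$$m_0\le\tfrac12\ell_0u_0^2, \tag{16}$$
with strict inequality if $\ell>\ell_0$. Replacing $\ell$ by $\ell_0$ in the first step, as in [5], changes neither conclusion. □

In the proofs below we take $z=0$ and write
$$T(x)=x-P(x),\qquad B(x)=I-\Gamma A(x).$$
By (4), (5) and the mean value inequality,
$$\|T(y)-T(x)-B(x)(y-x)\|\le\beta(r,d)\|y-x\| \tag{17}$$
whenever $\|x\|,\|y\|\le r\le R$ and $\|y-x\|\le d$.

Using (3), (5), and (4) with $y=x$, we see that $T$ is $q(r)$-Lipschitz on $\overline U(0,r)$. Subdividing segments gives
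$$\|T(y)-T(x)\|\le\int_r^{r+s}q(t)\,dt,\qquad\|T(x)\|\le r+\varphi(r) \tag{18}$$
for $\|x\|\le r$, $\|y-x\|\le s$ and $r+s\le R$. Method (2) takes the form
$$x_{n+1}=T(x_n)+B(x_n)(x_{n+1}-x_n). \tag{19}$$

**LEMMA 3.** *Assume (3)–(6). Let $(r,m)\to(r',m')$ be a transition of length $J$ and cost $D$, and let $\|x_0-z\|\le r$, $\|P(x_0)\|\le m$. Then $x_1,\dots,x_J$ are well defined and lie in $\overline U(z,r')$, and*
$$\|P(x_J)\|\le m',\qquad\sum_{n<J}\|x_{n+1}-x_n\|\le D.$$

*Proof.* For a short transition, the Banach lemma shows that $x_1$ exists and $\|x_1-x_0\|\le s$. Moreover,
$$P(x_1)=\Gamma[F(x_1)-F(x_0)-A(x_0)(x_1-x_0)]+\Gamma[G(x_1)-G(x_0)].$$
Applying (4) and (5) along the segment $[x_0,x_1]$ gives $\|P(x_1)\|\le m'$.

Now consider a long transition, and abbreviate $\alpha=\alpha(r')$. The case $m=0$ is trivial, so let $m>0$.

*The chord orbit.* Put $y_0=x_0$, $y_{j+1}=T(y_j)$ and $j_*=\lfloor Jh\rfloor$. By (12), $q(r')\le1$. So $T$ is nonexpansive on $\overline U(0,r')$, and $\varphi$ is nonincreasing on $[0,r']$. Induction with (18) yields
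$$\|y_j\|\le r+j\varphi_+(r)\le r'-\delta\quad(j\le j_*),\qquad\|y_{j+1}-y_j\|\le m\quad(j<j_*). \tag{20}$$

*The majorant.* Let $H=\delta/m$, so that $H^2=h^2+J\alpha h^2$ and $H\ge h\ge1$. Define
$$\psi_n(j)=\frac m{2H}\big[H^2+(j-nh)^2+n\alpha h^2\big].$$
Then $\psi_n(j)\ge m|j-nh|$. Expanding the squares and using $h-1=\alpha h$, we obtain
$$\psi_{n+1}(j+1)=\alpha\psi_{n+1}(j)+(1-\alpha)\psi_n(j). \tag{21}$$

Write $a_{n,j}=\|x_n-y_j\|$. We prove by induction on $n\le J$ that $x_n$ exists and
$$a_{n,j}\le\psi_n(j)\quad(0\le j\le j_*),\qquad\|x_n\|\le r',\qquad\|P(x_n)\|\le m[h\beta(r',\delta)]^n. \tag{22}$$
For $n=0$ this follows from (20). Assume it for some $n<J$. Since $h\beta(r',\delta)\le1$, the point $x_{n+1}$ exists and all steps so far have length at most $hm$. In particular,
$$a_{n+1,0}\le(n+1)hm\le\psi_{n+1}(0).$$

*The maximum principle.* Suppose that
$$M=\max_{0\le i\le j_*}\big[a_{n+1,i}-\psi_{n+1}(i)\big]>0.$$
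The maximum is attained at an index $j+1\ge1$. Put $\nu=j+1-(n+1)h$.

By (20), $a_{n+1,i}$ changes by at most $m$ when $i$ changes by one. Comparison with the index $j$ gives $\psi_{n+1}(j+1)-\psi_{n+1}(j)\le m$, that is, $\nu\le H+\frac12$. If $j+1<j_*$, comparison with $j+2$ gives $\nu\ge-H-\frac12$. If $j+1=j_*$, then $\nu>-1$. In either case
$$|j-nh|=|\nu+h-1|\le2H,$$
and therefore $a_{n,j}\le\psi_n(j)\le3\delta$.

We may thus apply (17) to $x_n$ and $y_j$ with the constant $\beta(r',3\delta)\le1-\alpha$. By (19),
$$x_{n+1}-y_{j+1}=B(x_n)(x_{n+1}-y_j)+\big[T(x_n)-T(y_j)-B(x_n)(x_n-y_j)\big].$$
Together with (21), this gives
$$a_{n+1,j+1}\le\alpha\big(\psi_{n+1}(j)+M\big)+(1-\alpha)\psi_n(j)=\psi_{n+1}(j+1)+\alpha M.$$
So $M\le\alpha M$, a contradiction. The first assertion of (22) therefore holds for $n+1$.

*Radius and residual.* For $j=\lfloor(n+1)h\rfloor$ we have $\psi_{n+1}(j)\le mH=\delta$. Hence $\|x_{n+1}\|\le r'$ by (20). Since $\|x_{n+1}-x_n\|\le h\|P(x_n)\|\le\delta$, relations (17) and (19) give
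$$\|P(x_{n+1})\|\le h\beta(r',\delta)\|P(x_n)\|.$$
This completes the induction. The $J$ steps have total length at most $Jhm=D$. □

We can now state the main convergence theorem.

**THEOREM 4.** *Assume (3)–(6). Let $(r_i,m_i)$ be a majorizing chain with $\|x_0-z\|\le r_0$ and $\|P(x_0)\|\le m_0$. If the first transition is short, the last hypothesis may be replaced by $\|x_1-x_0\|\le m_0/(1-\alpha(r_0))$. Put $r^*=\lim r_i$.*

*Then the sequence (2) is well defined, stays in $\overline U(z,r^*)$, and converges to a solution $x^*$ of (1), with*
$$\|x_n-x^*\|\le\sum_{l\ge i}D_l\qquad(n\ge J_0+\dots+J_{i-1}). \tag{23}$$
*The solution is unique in $\overline U(z,R_0)$, where $r^*\le R_0\le R$, provided*
$$\alpha(r^*)+w_2(R_0)+\int_0^1\omega\big(r^*,\theta(r^*+R_0)\big)\,d\theta<1. \tag{24}$$

*A chain exists in each of the following cases:*

*(i) condition (8) holds, with $t_0=r_0$ and $t_1=r_0+m_0/(1-\alpha(r_0))$;*

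*(ii) finitely many transitions, possibly none, lead from $(r_0,m_0)$ to a pair satisfying the hypotheses of Lemma 1.*

*In case (ii), without assuming (24), $x^*$ is the only solution in $\overline U(z,\varrho)$. It lies in $\overline U(z,\rho)$, where $\rho$ is the smallest zero of $\varphi$.*

*Proof.* Apply Lemma 3 to each transition in turn. For a short transition, its proof uses the residual only to bound the step, which justifies the alternative initial hypothesis. Since $\sum D_i<\infty$, the iterates converge and (23) holds. The map $P$ is continuous and $m_i\le D_i\to0$, so $P(x^*)=0$.

Let $y\in\overline U(0,R_0)$ be a solution. By (3)–(5), $\|y-x^*\|=\|T(y)-T(x^*)\|$ is at most $\|y-x^*\|$ times the left side of (24). Hence $y=x^*$.

Case (i) was noted before Lemma 1, and case (ii) follows from that lemma.

The last assertion is the classical majorant argument [11], [13]. By (13), $\varphi$ is strictly decreasing on $[0,\varrho]$ and $\varphi(\varrho)\le0$. A solution $y\in\overline U(0,\varrho)$ satisfies $\varphi(\|y\|)\ge0$ by (18), so $\|y\|\le\rho$. The sequence $\tau_0=0$, $\tau_{j+1}=\tau_j+\varphi(\tau_j)$ is nondecreasing and tends to $\rho$. Induction with (18) gives
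$$\|T^j(0)\|\le\tau_j,\qquad\|y-T^j(0)\|\le\rho-\tau_j.$$
Thus $y=\lim T^j(0)$. □

Case (i) recovers the main theorem of [2] with its error bounds. The uniqueness conditions (52) and (53) of that paper imply (24). We now work out case (ii) for Lipschitz majorants.

**THEOREM 5.** *Assume (3)–(6), (9) and (10). Method (2) is well defined and converges to the unique solution in $\overline U(z,\varrho)$ under any one of the following conditions.*

*(a) We have $\|x_0-z\|\le\varrho-u$ and $\|P(x_0)\|\le m_0$, where $0<u\le\varrho$ and $m_0$ satisfy (14) with $L=\ell_0$.*

*(b) We have $\kappa\ge0.996$ and*
$$\max\{200\ell_0,20\ell\}\,\big(\eta+2\|x_0-z\|\big)\le0.9(1-\kappa). \tag{25}$$

*(c) With a sufficiently small absolute constant $c>0$,*
$$\frac\ell{\ell_0}\le1+\frac{c\kappa^2}{1-\kappa},\qquad \ell\|x_0-z\|\le c\kappa^2(1-\kappa). \tag{26}$$

*Conversely, if (10) fails, some scalar equation satisfying (3)–(6) and (9) has no solution.*

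*Proof.* Part (a) follows from Theorem 4 and Remark 2(a). For (b) and (c), rescale the norm so that $\ell_0=1$ and $\varrho=1-\kappa$. Put $r_0=\|x_0\|$ and $m_0=\eta+2r_0$. Since $T$ is nonexpansive on $\overline U(0,\varrho)$, we have $\|P(x_0)\|\le m_0$.

(b) Condition (25) gives $u:=\varrho-r_0\ge0.9977\varrho$. Also $200u\le0.8<\kappa$, and
$$\max\{200,20\ell\}\,m_0\Big(1+\frac{\kappa\varrho}{5u}\Big)^{1/2}\le0.9\cdot1.1\varrho\le\kappa u.$$
So (a) applies.

(c) We may increase $\eta$ to $\varrho^2/2$. If $\varrho\le0.004$, the left side of (25) is at most $\max\{0.4+400c,\ 0.04+50c\}\varrho$, and (b) applies.

Let $\varrho>0.004$, so that $\ell-1\le250c\kappa^2$. Put $u_*=10^{-4}\kappa$. Perform short transitions with equality in (11), and let $u_n=\varrho-r_n$ and $E_n=m_n-u_n^2/2$. For small $c$ we have $u_0>u_*$ and $0\le E_0\le3r_0\le3c\kappa^2$.

As long as $u_n>0$, the preceding steps have total length less than one. The identity (15) then gives, for small $c$,
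$$0\le E_n\le128c\kappa^2\le u_*^2/8.$$
While $u_n>u_*$, it follows that
$$\frac{u_*^2}2\le s_n=\frac{u_n^2/2+E_n}{\kappa+u_n}\le\frac{u_n}2.$$
Hence there is a first $N$ with $u_N\le u_*$. It satisfies $u_N>u_*/2$, and so $m_N\le u_N^2$. Now $\ell\le10$ and
$$200u_N\Big(1+\frac\kappa{5u_N}\Big)^{1/2}\le200\kappa\,(10^{-8}+2\cdot10^{-5})^{1/2}<\kappa.$$
Thus $(u_N,m_N)$ satisfies (14), and Theorem 4(ii) applies.

For the converse, take $z=0$, $F(x)=(1-b)x-\ell_0x^2/2-\eta$, $G(x)=-kx$ and $A(x)=1-\ell_0x$. □

The next result shows that the passage from $u^2$ in (16) to $u^{3/2}$ cannot be carried further, even if $\ell=\ell_0$.

**THEOREM 6.** *Let the data be as in (9), with $b>0$. There are constants $C,u_1>0$, depending only on $b,k,\ell_0$, with the following property. Suppose that*
$$0<u\le u_1,\qquad \ell_0(\varrho^2-u^2)\le2\eta\le\ell_0\varrho^2.$$
*Then there are $F,G,A$ on a four-dimensional normed space, satisfying (3)–(6) on the whole space, and a point $x_0$ with*
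$$\|x_0-z\|\le\varrho-u,\qquad\|P(x_0)\|\le Cu^{3/2},$$
*from which method (2) either breaks down or generates an unbounded sequence.*

*Proof.* It suffices to treat $z=0$ and $\ell=\ell_0=1$. Write $u=c_1\varepsilon^2$, where $\varepsilon$ is small and $c_1\le1/4$ is fixed in Step 4. All constants depend only on $b$ and $k$.

*Step 1: a Euclidean block.* Give $\mathbb E=\mathbb R\times\mathbb C$ the Euclidean norm $|\cdot|$, and let $f_0=(1,0)$. For $v=(\tau,y)$ and $v'=(\tau',y')$ put
$$M_vv'=\big(\tau\tau'-\operatorname{Re}(\bar yy'),\ \tau y'+\tau'y\big).$$
This product is real bilinear and symmetric. The operator $M_v$ is $\tau I$ plus a skew operator of norm $|y|$, so $\|M_v\|=|v|$.

With a constant $K$ fixed in Step 3, set
$$a_1=\varrho-\Big(1+\frac1\varrho\Big)\varepsilon^2,\qquad\zeta=\Big(2+\frac1\varrho+\frac8b\Big)\varepsilon^2,\qquad\mu=\frac b2\big(1+e^{iK\varepsilon}\big)-\zeta.$$
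Choose $g\in C^1(\mathbb R)$ with $0\le g'\le\zeta$, such that $g=0$ on $(-\infty,\varrho-2\zeta]$ and $g'=\zeta$ on $[\varrho-\zeta,\infty)$. Define
$$\Psi(v)=\tfrac12M_vv+\big(b\tau-g(\tau),\ \mu y\big),$$
$$S=\{(\tau,y):|\tau-\varrho|\le\varepsilon^2,\ \varepsilon^2\le|y|\le3\varepsilon^2\}.$$
Let $\tilde v=(a_1,-i\varepsilon y/|y|)$ for $v\in S$, and $\tilde v=v$ otherwise. We claim that
$$|\tilde v|\le|v|,\qquad\|\Psi'(v')-M_{\tilde v}\|\le b+|v'-v|\qquad(v,v'\in\mathbb E). \tag{27}$$

On $S$ we have $|\tilde v|\le a_1+\varepsilon^2/\varrho=\varrho-\varepsilon^2\le|v|$, which proves the first inequality. For the second, put $p=v-\tilde v+(b/2-\zeta)f_0$. Then
$$\Psi'(v')-M_{\tilde v}=M_{p+v'-v}+\tfrac b2\operatorname{diag}(1,e^{iK\varepsilon})+\operatorname{diag}(\zeta-g'(\tau'),0).$$
It is therefore enough to show
$$|p+v'-v|+\zeta-g'(\tau')\le b/2+|v'-v|. \tag{28}$$

For $v\notin S$ this holds because $|p|=b/2-\zeta$. For $v\in S$, the first coordinate of $p$ lies in $[b/4+\zeta,\ b/2-8\varepsilon^2/b]$, and the second has modulus at most $2\varepsilon$. Consequently
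$$|p|\le b/2,\qquad|p-\zeta f_0|\le b/2-\zeta.$$
If $\tau'\ge\varrho-\zeta$, the first bound gives (28). Otherwise $\tau'-\tau\le-\zeta/2$, so $|v'-v+\zeta f_0|\le|v'-v|$, and the second bound gives (28).

*Step 2: the equation.* Let $X=Y=\mathbb E\times\mathbb R$, with $\|(v,\xi)\|=\max\{|v|,|\xi|\}$. Put $\chi(\xi)=\min\{|\xi|,1-\kappa/2\}$. Choose $\sigma\in C^1(\mathbb R)$ vanishing on $(-\infty,0]$, with $0\le\sigma'\le1$ and $\sigma(s)\ge s-u$. Define
$$F(v,\xi)=\Big(v-\eta f_0-\Psi(v),\ \ (1-b)\xi-\eta-\int_0^\xi\chi(s)\,ds-b\sigma(\tau-\xi)\Big),$$
$$G(x)=-kx,\qquad A(v,\xi)=\operatorname{diag}\big(I-M_{\tilde v},\ 1-\chi(\xi)\big).$$

Then $A(0)=I$, and (5) and (6) hold. Conditions (3) and (4) follow from (27) and two observations. The function $\chi$ is 1-Lipschitz with $\chi(0)=0$. The derivative of $\xi+\sigma(\tau-\xi)$ is a convex combination of two coordinate functionals, so its norm is at most one.

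*Step 3: the block drifts outward.* The $v$-component of (2) does not depend on $\xi$. At $v\in S$ use the orthonormal basis
$$f_0,\qquad f_1=(0,y/|y|),\qquad f_2=(0,iy/|y|).$$
The $\mathbb E$-component of $-P$ has coordinates
$$Q_0=\tfrac12\big[(\tau-\varrho)^2-|y|^2+2\eta-\varrho^2\big]-g(\tau),$$
$$Q_1=(\tau-\varrho+\operatorname{Re}\mu-b)|y|,\qquad Q_2=\tfrac b2|y|\sin K\varepsilon.$$
We have $|Q_0|\le C_1\varepsilon^4$, with $C_1$ independent of $K$ and $c_1$. Fix $K=4(C_1+1)/b$. For small $\varepsilon$,
$$\varepsilon Q_2\ge(C_1+1)\varepsilon^4,\qquad Q_1=O(\varepsilon^4),\qquad Q_2=O(\varepsilon^3).$$

Let $\gamma=1-a_1$, so that $\gamma\ge\kappa$ and $\gamma^2+\varepsilon^2\le1$. Solving (2), we find the coordinates of the step:
$$d_0=\frac{\gamma Q_0+\varepsilon Q_2}{\gamma^2+\varepsilon^2},\qquad d_1=\frac{Q_1}\gamma,\qquad d_2=\frac{\gamma Q_2-\varepsilon Q_0}{\gamma^2+\varepsilon^2}.$$
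The new value of $|y|$ is $\big((|y|+d_1)^2+d_2^2\big)^{1/2}$. So, for some $C_2$ independent of $c_1$, each step from $S$ increases $\tau$ by an amount in $[\varepsilon^4,C_2\varepsilon^4]$ and changes $|y|$ by at most $C_2\varepsilon^4$.

Start from $\tau_0=\xi_0=\varrho-2u$ and $y_0=2\varepsilon^2$. Once $c_1$ is fixed and $\varepsilon$ is small,
$$\|x_0\|\le\varrho-u,\qquad\|P(x_0)\|=O(\varepsilon^3)=O(u^{3/2}).$$
The block stays in $S$ up to the index $N=\lfloor1/(2C_2\varepsilon^2)\rfloor$, and $\tau_N\ge\tau_0+\varepsilon^2/(3C_2)$.

*Step 4: the last coordinate escapes.* Fix $c_1$ so small that $\varepsilon^2/(3C_2)\ge(4+4/b)u$. Then $\tau_N\ge\varrho+2u+4u/b$. The last coordinate obeys
$$\xi_{n+1}-\xi_n=\frac{\varphi_0(\xi_n)+b\sigma(\tau_n-\xi_n)}{1-\chi(\xi_n)},\qquad\varphi_0(\xi)=\eta-\varrho\xi+\int_0^\xi\chi(s)\,ds.$$
The denominator lies in $[\kappa/2,1]$. On $[0,\infty)$, the function $\varphi_0$ is at least $-u^2/2$, is positive for $|\xi-\varrho|>u$, and is increasing for $\xi\ge\varrho$.

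Thus $\xi_n$ can decrease only when $|\xi_n-\varrho|\le u$, and then by at most $u^2/\kappa\le u$. It follows that $\xi_n\ge\varrho-2u$ throughout. If $\xi_N\le\varrho+u$, the next increment is at least $4u-u^2/2>3u$. In every case, therefore, $\xi_{N+1}>\varrho+u$. From then on, as long as (2) is defined, each increment is at least $\varphi_0(\xi_{N+1})>0$. □

A numerical example illustrates the gain.

**EXAMPLE 7.** On $\mathbb R^2$ with the maximum norm, take $z=0$, $\eta=5\cdot10^{-9}$ and
$$F(s,t)=\Big(s-\frac t2-\frac{s^2}2-\eta,\ \ t-\frac s2-\frac{t^2}2-\eta\Big),\qquad G(s,t)=-0.4999\,(|t|,|s|).$$
Let $A(s,t)=\operatorname{diag}(1-s,1-t)$, the diagonal of $F'$. Then (9) holds with $\ell_0=\ell=1$, $b=0.5$, $k=0.4999$ and $\varrho=10^{-4}$, and (10) is an equality.

By (16), condition (8) with these majorants requires $\|x_1-x_0\|\le\eta$. At $x_0=(s,-s)$ with $0<s<\varrho$, the first step has length at least
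$$\frac{\eta+1.9999s}{1+s}>\eta.$$
So (8) covers no ball around $z$.

On the other hand, for $\|x_0\|\le2\cdot10^{-7}$ we have
$$200(\eta+2\|x_0\|)\le8.1\cdot10^{-5}<9\cdot10^{-5}.$$
Theorem 5(b) gives convergence to $x^*=(10^{-4},10^{-4})$ from this whole ball. The ball contains points whose first step is more than 80 times as long as (8) permits. □

**REMARK 8.** We have not optimized the constants. The proof of Theorem 5(c) gives only a very small $c$; the value $10^{-12}$ is admissible. The explicit test (14) improves on (16) close to the critical sphere, and throughout the ball when $\kappa$ is close to one and $\ell/\ell_0$ is bounded.

Theorem 6 concerns the order $u^{3/2}$, not its coefficient. For $b=k=0$, Theorem 4 remains valid, but Theorems 5 and 6 do not apply. □
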